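\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\conv}{\rightarrowtail}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

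\title{Strong solutions of non-degenerate mean-field FBSDEs with measurable coefficients: sharp growth exponents and singular drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-population mean-field forward-backward stochastic differential equations (FBSDEs) whose volatility $\sigma(t,x)$ is bounded, uniformly elliptic and locally Lipschitz. The other coefficients are Borel in $(t,x)$ and merely continuous in $(y,z)$ and in the laws of $(X,Y,Z)$. Let the drift grow with orders $1,\alpha,\gamma$ in $x,y,z$, the generator with orders $r,1,1$, and the terminal condition with order $r$, and allow the same growth in the corresponding first moments. We prove that all such systems have a strong solution if and only if $\alpha r<1$, $\gamma r<1$ and $\gamma\le1$. A theorem of Nam and Xu covers part of the case $\gamma=\alpha r=0$. Existence persists if the drift contains a singular term satisfying a Novikov-type condition, and also if the growth conditions are replaced by a coercivity condition. As an application, we obtain closed-loop equilibria for multi-population mean-field games with singular drift, a compact action set and a unique maximizer of the Hamiltonian.
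\end{abstract}

{\small\noindent\textbf{AMS subject classification:} 60H10, 60H30, 91A16}

\section{Introduction}

This paper determines how fast the coefficients of a non-degenerate mean-field FBSDE may grow if a strong solution is to exist. For $i\in\{1,\dots,H\}$ and $\Theta^i=(X^i,Y^i,Z^i)$, the system is
\begin{equation}\label{fbsde}
\begin{aligned}
dX^i_t&=\big(h^i(t,X^i_t)+b^i(t,\Theta^i_t,\cL^H(\Theta_t))\big)dt+\sigma^i(t,X^i_t)dW^i_t,\\
dY^i_t&=-f^i(t,\Theta^i_t,\cL^H(\Theta_t))dt+Z^i_tdW^i_t,\\
X^i_0&=x^i,\qquad Y^i_T=g^i(X^i_T,\cL^H(X_T)).
\end{aligned}
\end{equation}
The $W^i$ are independent Brownian motions and $\cL^H$ lists the laws of the $H$ components. We always take $\sigma^i$ bounded, uniformly elliptic and locally Lipschitz. The other coefficients are Borel in $(t,x)$ and continuous in their remaining arguments. To describe the results, suppose that
\begin{equation}\label{powers}
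\begin{gathered}
|b|\le C(1+|x|+|y|^\alpha+|z|^\gamma),\\
|f|\le C(1+|x|^r+|y|+|z|),\qquad |g|\le C(1+|x|^r).
\end{gathered}
\end{equation}
The main theorem of \citet{NX24} gives a strong solution when the coupling part of the drift stays bounded along the solution, which in \eqref{powers} means $\gamma=\alpha r=0$. In that theorem only the laws of $X$ enter the coefficients, all bounds are uniform in these laws, and $f$ is Lipschitz in $(y,z)$, or else scalar and uniformly continuous. Theorem \ref{main} removes these restrictions, and gives a strong solution in each of the following situations.
\begin{itemize}
\item[i)] $h=0$, $\alpha r<1$, $\gamma r<1$ and $\gamma\le1$. Each variable in \eqref{powers} may be accompanied by the corresponding first moment. This range is exact: for every other triple $(r,\alpha,\gamma)$, some system of this kind has no solution, not even a weak one.
\item[ii)] As in i), with a possibly locally unbounded $h$ that satisfies Novikov's condition with some constant larger than $1/2$.
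\item[iii)] The coefficients satisfy a coercivity inequality. This permits a drift that is linear in $y$ together with $f$ and $g$ of any polynomial growth in $x$, and it does not require monotonicity.
\end{itemize}

Systems like \eqref{fbsde} describe equilibria of multi-population mean-field games (MPMFGs); see \citet{Fu19}. For Lipschitz coefficients, \citet{CD13} proved existence with non-degenerate noise and a bounded terminal condition. More recently, \citet{FG26} treated dependence on the law of the whole solution under Lipschitz and monotonicity assumptions. For measurable coefficients without mean-field interaction, strong solutions were constructed by \citet{LMT22}, for constant volatility and bounded $g$, and by \citet{NX22}. Games with discontinuous data were solved in weak formulation by \citet{CL15} and, with unbounded controls, by \citet{HS26}. The last paper admits path dependence and scalar quadratic generators, which we do not treat. Its data are bounded in the state, and its solutions are obtained by a change of measure and need not be strong.

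Our main step is a compactness result, Lemma \ref{compact}. It uses only an energy bound along the solutions that start from the given initial point, and no pointwise estimate of the decoupling fields. It implies that an a priori energy bound suffices for strong solvability, whatever the growth of the coefficients (Proposition \ref{principle}). Obtaining compactness from the Markov structure is an idea of \citet{HLP97}, which \citet{NX24} also use. That argument works under one reference measure, where our bounds give no integrability. We therefore compare two solutions only on short time intervals, on which their laws are close, and apply a probabilistic form of the truncation argument of \citet{BM92}.

The drift obtained in the limit is only known to be square integrable along the solution. The strong existence criteria of \citet{Ve80}, \citet{KR05} and \citet{KM23} do not apply to it, so the auxiliary statement that we need is proved in full in the appendix.

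Section 2 fixes the notation. Section 3 contains the existence result, Theorem \ref{main}, and the counterexamples that lead to the classification in Corollary \ref{sharp}. Section 4 gives the application to MPMFGs. Appendix \ref{app} deals with the forward equation.

\section{Notations and definitions}

Fix $T>0$, and put $\cO=\{1,\dots,H\}$ and $S=\R^m\times\R^n\times\R^{n\times d}$. Vectors and matrices carry the Euclidean norm, and $[x]_K$ is the projection of $x$ onto the closed ball of radius $K$ about the origin. We write $\Ent(\cdot|\cdot)$ for relative entropy, $\mathcal E$ for the stochastic exponential, and $\|\pi\|_{TV}=\sup_{|\phi|\le1}|\int\phi\,d\pi|$. The constant $C$ may change between lines.

For a Euclidean space $E$, let $\cP_1(E)$ be the set of probability measures with finite first moment, with the Wasserstein distance $W_1$, and let $\cP_1^H(E)$ be its $H$-fold product. For $\mu\in\cP^H_1(S)$ put $M_X(\mu)=\sum_j\int|x|\,d\mu^j$, and define $M_Y(\mu)$ and $M_Z(\mu)$ in the same way. We abbreviate
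\[
\bar x=1+|x|+M_X(\mu),\qquad \bar y=|y|+M_Y(\mu),\qquad \bar z=|z|+M_Z(\mu).
\]
We write $\mu_k\conv\mu$ if, for each $j$, $W_1(\mu^j_k,\mu^j)\to0$ and the $x$-marginal of $\mu_k^j$ converges to that of $\mu^j$ setwise, that is, on every Borel set. The symbols $M_X$, $\bar x$ and $\conv$ are also used on $\cP_1^H(\R^m)$. Continuity along $\conv$ is a weaker requirement than $W_1$-continuity. As in \citet{CL15}, it allows dependence on $\int\phi(x)\,d\mu^j$ for bounded Borel $\phi$.

The coefficients are Borel maps
\begin{gather*}
(h^i,\sigma^i):[0,T]\times\R^m\to\R^m\times\R^{m\times d},\qquad g^i:\R^m\times\cP_1^H(\R^m)\to\R^n,\\
(b^i,f^i):[0,T]\times S\times\cP^H_1(S)\to\R^m\times\R^n .
\end{gather*}

\begin{definition}\label{def}
A \emph{solution} of \eqref{fbsde} consists of a filtered probability space, an $Hd$-dimensional Brownian motion $(W^i)_{i\in\cO}$ on it, continuous adapted processes $X,Y$ and a progressive process $Z$, with the following properties. The variables $X_T$ and, for a.e.\ $t$, $\Theta_t$ are integrable, each $\int Z^idW^i$ is a martingale, and \eqref{fbsde} holds. The solution is \emph{strong} if it is adapted to the augmented filtration of $(W^i)_{i\in\cO}$. It is \emph{Markovian} if $(Y^i_t,Z^i_t)=(u^i,v^i)(t,X^i_t)$ holds $dt\otimes\bP$-a.e.\ for some Borel functions $u^i,v^i$.
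\end{definition}

A strong solution is a functional of the Brownian motions, so it can be realized on any space that carries them.

\section{Solvability of mean-field FBSDE}

\subsection{Existence of a Solution}

The following assumption is in force throughout this section.

\begin{assumption}\label{standing}
For every $i\in\cO$:
\begin{itemize}
\item[(A1)] There is $\Lambda\ge1$ with $\Lambda^{-1}I\le\sigma^i(\sigma^i)^\intercal\le\Lambda I$, and $\sigma^i(t,\cdot)$ is Lipschitz on each ball, uniformly in $t$.
\item[(A2)] For each $(t,x)$, the functions $b^i$, $f^i$ and $g^i$ are continuous along sequences with $(y_k,z_k)\to(y,z)$ and $\mu_k\conv\mu$.
\end{itemize}
\end{assumption}

Put $\sigma^\dagger=\sigma^\intercal(\sigma\sigma^\intercal)^{-1}$. Let $\hat W$ be a $d$-dimensional Brownian motion under a probability $\Q$, with augmented filtration $(\cF_t)$, and let $\hat X^i$ be the strong solution of
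\[
d\hat X^i_t=\sigma^i(t,\hat X^i_t)d\hat W_t,\qquad \hat X^i_0=x^i .
\]

\begin{assumption}\label{size}
Either (G) holds for all $i\in\cO$, or (C) holds for all $i\in\cO$.
\begin{itemize}
\item[(G)] There are $C,r\ge0$, $\gamma\in[0,1]$ with $\gamma r<1$, and a nondecreasing $\rho:\R_+\to\R_+$ such that
\begin{equation}\label{growth}
|b^i|\le C(\bar x+\rho(\bar y)+\bar z^\gamma),\qquad |f^i|\le C(\bar x^r+\bar y+\bar z),\qquad |g^i|\le C\bar x^r .
\end{equation}
If $r>0$, then $\rho(s)=o(s^{1/r})$ as $s\to\infty$. Moreover, for some $\lambda>1/2$,
\begin{equation}\label{novikov}
\E_\Q\exp\Big(\lambda\int_0^T|(\sigma^i)^\dagger h^i|^2(t,\hat X^i_t)dt\Big)<\infty .
\end{equation}
\item[(C)] We have $n=m$, and there are $q\in(1,2]$, $\vartheta\in[0,1)$, $c,C>0$ and Borel functions $\beta^i(t,x)$ such that
\begin{align*}
\langle x,f^i\rangle-\langle y,h^i+b^i\rangle&\ge c\big(|h^i+b^i|^2+|f^i|^q\big)-|\beta^i|^2-C(\bar x^2+\bar y^q+\bar z^q)^\vartheta,\\
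\langle x,g^i\rangle&\ge c|g^i|^q-C\bar x^{2\vartheta},
\end{align*}
and $\E_\Q\exp(\lambda\int_0^T|\beta^i(t,\hat X^i_t)|^2dt)<\infty$ for every $\lambda>0$.
\end{itemize}
\end{assumption}

\begin{remark}\label{scope}
(a) The assumptions of \citet{NX24}, in which we read the ellipticity and local Lipschitz constants as uniform in time, imply Assumption \ref{standing} and (G) with $\gamma=0$. Their $h^i$ has at most linear growth, so it can be included in $b^i$.

(b) By Krylov's estimate and Khasminskii's lemma, \eqref{novikov} holds for every $\lambda$ if $h^i\in L^{2m+2}([0,T]\times\R^m)$. Critical singularities are also possible. Let $\sigma^i=I$, $m\ge3$, $x^i\ne0$ and $\kappa=(m-2)/2$. Then $|\hat X^i_t|^{-\kappa}\exp(\frac{\kappa^2}2\int_0^t|\hat X^i_s|^{-2}ds)$ is a positive local martingale. H\"older's inequality now gives \eqref{novikov} whenever $|h^i(t,x)|\le c/|x|$ with $c<\kappa$.

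(c) For any $p\ge2$, condition (C) holds with $q=p/(p-1)$ for
\[
h+b=-y+b_0,\qquad f=\kappa_1|x|^{p-2}x+f_0,\qquad g=\kappa_2|x|^{p-2}x+g_0,
\]
provided that $|b_0|\le\beta$, that $f_0,g_0$ are bounded, and that $\kappa_1,\kappa_2$ take values in $[1,2]$. These five functions may depend on all the arguments, subject to (A2).
\end{remark}

We first study linear systems for a single population and drop the index $i$. Let $\nu_t$ be the law of $\hat X_t$ under $\Q$, let $\nu=dt\,\nu_t(dx)$, and let $Q_{s,t}$ be the transition operators of $\hat X$. The H\"older estimate of \citet{KS80} has the following consequence:
\begin{equation}\label{feller}
\{Q_{s,t}\phi:\ \phi\text{ Borel},\ |\phi|\le1\}\text{ is equicontinuous whenever }s<t .
\end{equation}

A \emph{datum} is a triple $D=(B,F,G)$ of bounded Borel functions, where $(B,F):[0,T]\times\R^m\to\R^m\times\R^n$ and $G:\R^m\to\R^n$. Functions written without arguments are evaluated along the forward process. Given a datum, put
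\[
\tilde B=\sigma^\dagger B,\qquad d\bP=\mathcal E\Big(\int\tilde B^\intercal d\hat W\Big)_Td\Q,\qquad W=\hat W-\int\tilde B\,dt .
\]
Then $W$ is a $\bP$-Brownian motion and $d\hat X=B\,dt+\sigma\,dW$. Let $(Y,Z)$ solve the Lipschitz BSDE
\begin{equation}\label{linear}
dY=-(F+Z\tilde B)dt+Z\,d\hat W=-F\,dt+Z\,dW,\qquad Y_T=G(\hat X_T).
\end{equation}
For $q\in(1,2]$, the \emph{energy} of $D$ is
\[
\cN_q(D)=\E_\bP\Big[\int_0^T(|B|^2+|F|^q)dt+|G|^q\Big].
\]

\begin{lemma}\label{basic}
There are Borel functions $u,v$ such that $Y_t=u(t,\hat X_t)$ a.s.\ for every $t$, and $Z_t=v(t,\hat X_t)$ a.e. With $C$ independent of $D$,
\begin{equation}\label{moments}
\Ent(\bP|\Q)+\E_\bP\Big[\sup_t|\hat X_t|^2+\sup_t|Y_t|^q+\Big(\int_0^T|Z|^2dt\Big)^{q/2}\Big]\le C(1+\cN_q(D)).
\end{equation}
If $s<t$ and $\xi$ is bounded and $\cF_t$-measurable, then
\begin{equation}\label{pinsker}
\E_\bP\big|\E_\bP[\xi|\cF_s]-\E_\Q[\xi|\cF_s]\big|\le\|\xi\|_\infty\Big(\E_\bP\int_s^t|\tilde B|^2\Big)^{1/2}.
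\end{equation}
\end{lemma}

\begin{proof}
By the Markov property and Bayes' formula, the $\bP$-conditional law of $(\hat X_s,W_s-W_t)_{s\ge t}$ given $\cF_t$ is a Borel function of $(t,\hat X_t)$. The same is therefore true of $Y_t=\E_\bP[G+\int_t^TF\,|\,\cF_t]$ and of
\[
\frac1\eps\E_\bP\Big[\int_t^{t+\eps}Z\,\Big|\,\cF_t\Big]=\frac1\eps\E_\bP\Big[\Big(G+\int_t^TF\Big)(W_{t+\eps}-W_t)^\intercal\,\Big|\,\cF_t\Big].
\]
The left side tends to $Z$ in $L^2(dt\otimes\bP)$, which gives $v$. The bound \eqref{moments} follows from $\Ent(\bP|\Q)=\frac12\E_\bP\int_0^T|\tilde B|^2$ and the Doob and Burkholder--Davis--Gundy (BDG) inequalities. The conditional laws on $\cF_t$ given $\cF_s$ have relative entropy $\frac12\E_\bP[\int_s^t|\tilde B|^2|\cF_s]$, so \eqref{pinsker} follows from the inequalities of Pinsker and Jensen.
\end{proof}

Let $\pi_t$ and $\mu_t$ be the $\bP$-laws of $\hat X_t$ and of $(\hat X_t,Y_t,Z_t)$, and put $\pi=dt\,\pi_t(dx)$. The objects attached to a datum $D_k$ carry the index $k$, and $\E_k=\E_{\bP_k}$. In the next two lemmas, symbols without an index denote limits. The data in these lemmas need not be uniformly bounded.

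\begin{lemma}\label{compact}
Suppose that $\sup_k\cN_q(D_k)<\infty$ for some $q\in(1,2]$. Along a subsequence, the $\bP_k$-laws of $(\hat X,W^k)$ converge weakly, and there are probability measures $\pi_t\ll\nu_t$ and Borel functions $u,v$ such that:
\begin{itemize}
\item[(a)] $\pi^k_t\conv\pi_t$ for every $t$, and $\|\pi^k-\pi\|_{TV}\to0$;
\item[(b)] $(u_k,v_k)\to(u,v)$ $\pi$-a.e.;
\item[(c)] $\mu^k_t\conv\mu_t$ for a.e.\ $t$, where $\mu_t$ is the image of $\pi_t$ under $x\mapsto(x,u(t,x),v(t,x))$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the marginals.} The laws of $(\hat X,W^k)$ are tight, since $\sigma$ is bounded and the drifts are bounded in $L^2$. Take a convergent subsequence, and let $\pi_t$ be the weak limit of $\pi^k_t$. By \eqref{moments}, the densities $d\pi^k_t/d\nu_t$ have bounded entropy, so they are relatively weakly compact in $L^1(\nu_t)$. Hence $\pi_t\ll\nu_t$ and $\pi_t^k\to\pi_t$ setwise. The second moments are bounded, so the convergence also holds in $W_1$.

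We may assume that the measures $e_k(dt)=\E_k[|\tilde B_k|^2+|F_k|]dt$ converge weakly on $[0,T]$ to a finite measure $e$. Then $\limsup_ke_k[s,t]\le e[s,t]$. Call $t\in(0,T)$ \emph{regular} if $e\{t\}=0$. All but countably many $t$ are regular.

For $s<t$, \eqref{pinsker} gives $\|\pi^k_t-\pi^k_sQ_{s,t}\|_{TV}\le e_k[s,t]^{1/2}$. Weak convergence is uniform over bounded equicontinuous families, so $\pi^k_sQ_{s,t}$ converges in total variation by \eqref{feller}. Thus
\[
\limsup_{k,l}\|\pi^k_t-\pi^l_t\|_{TV}\le2e[s,t]^{1/2}.
\]
Letting $s\uparrow t$, we get $\|\pi_t^k-\pi_t\|_{TV}\to0$ for regular $t$. This proves (a).

\emph{Step 2: the functions $u_k$.} By \eqref{feller} and a diagonal argument, we may assume that $Q_{s,t}[u_k(t,\cdot)]_K$ converges pointwise for all $K\in\mathbb N$ and all rational $s<t$ in $(0,T)$. The Chapman--Kolmogorov equation extends this to real $s<t$. Since $Y^k_s=\E_k[Y^k_t+\int_s^tF_k|\cF_s]$, the bounds \eqref{moments} and \eqref{pinsker} give
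\[
\int\big|u_k(s,\cdot)-Q_{s,t}[u_k(t,\cdot)]_K\big|\,d\pi^k_s\le e_k[s,t]+CK^{1-q}+Ke_k[s,t]^{1/2}.
\]
For regular $s$ and rational $t>s$, Step 1 now yields
\[
\limsup_{k,l}\int1\wedge|u_k-u_l|(s,\cdot)\,d\pi_s\le2\big(e[s,t]+CK^{1-q}+Ke[s,t]^{1/2}\big).
\]
Let $t\downarrow s$ and then $K\to\infty$. It follows that $(u_k)$ is Cauchy in $\pi$-measure.

\emph{Step 3: the functions $v_k$.} Fix regular $s<t$. Let $\mathcal G$ be generated by $\hat X_s$, the increments of $\hat W$ on $[s,t]$, and the null sets. The restrictions of $\hat X$, $Y^k$ and $Z^k$ to $[s,t]$ are $\mathcal G$-measurable. For $A\in\mathcal G$, the variable $\Q(A|\cF_s)$ is a function of $\hat X_s$. So \eqref{pinsker} implies
\begin{equation}\label{overlap}
|\bP_k(A)-\bP_l(A)|\le\|\pi^k_s-\pi^l_s\|_{TV}+e_k[s,t]^{1/2}+e_l[s,t]^{1/2}.
\end{equation}
For $K>0$ define
\[
\tau_k=t\wedge\inf\Big\{t'\ge s:\ |Y^k_{t'}|+\int_s^{t'}\big(|Z^k|^2+|\tilde B_k|^2+|F_k|\big)\ge K\Big\},\qquad\tau=\tau_k\wedge\tau_l .
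\]
By \eqref{moments}, $\omega(K):=\sup_k\bP_k(\tau_k<t)$ tends to $0$ as $K\to\infty$. Applying \eqref{overlap} to $A=\{\tau_l<t\}$, we obtain
\begin{equation}\label{stop}
\limsup_{k,l}\bP_k(\tau<t)\le2\omega(K)+2e[s,t]^{1/2}.
\end{equation}

By \eqref{linear}, the difference $\Delta=Y^k-Y^l$ satisfies
\[
d\Delta=\big(F_l-F_k+Z^l(\tilde B_l-\tilde B_k)\big)dt+(Z^k-Z^l)dW^k .
\]
On $[s,\tau]$ its drift has total variation at most $4K$, and $|\Delta_\tau-\Delta_s|\le4K$. For $\eta>0$, the function $\psi(y)=\eta\sqrt{\eta^2+y^2}$ satisfies $|\psi'|\le\eta$ and $\psi''\ge2^{-3/2}\1_{[-\eta,\eta]}$. It\^o's formula for $\psi$, applied to each coordinate of $\Delta$, gives
\[
\E_k\int_s^\tau\1_{\{|\Delta|\le\eta\}}|Z^k-Z^l|^2\le CK\eta .
\]
Consequently,
\[
\E_k\int_s^t1\wedge|Z^k-Z^l|^2\le CK\eta+\pi^k(|u_k-u_l|>\eta)+(t-s)\bP_k(\tau<t).
\]
The middle term tends to $0$ by Steps 1 and 2. Let $k,l\to\infty$, then $\eta\to0$, and then $K\to\infty$. By (a) and \eqref{stop},
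\[
\limsup_{k,l}\int_{[s,t]\times\R^m}1\wedge|v_k-v_l|^2\,d\pi\le2(t-s)\,e[s,t]^{1/2}.
\]
Take a partition of $[0,T]$ with mesh at most $\delta$ and regular interior points. We bound the two end intervals by their lengths and sum over the others with the Cauchy--Schwarz inequality:
\[
\limsup_{k,l}\int1\wedge|v_k-v_l|^2\,d\pi\le2\delta+2\big(\delta Te[0,T]\big)^{1/2}.
\]
So $(v_k)$ is Cauchy in $\pi$-measure, and (b) holds along a subsequence.

\emph{Step 4: the joint laws.} Put $U_k(t,x)=(x,u_k(t,x),v_k(t,x))$ and define $U$ likewise. By \eqref{moments}, $\int|U_k|^qd\pi^k\le C$. Then (a), (b) and truncation give $\int|U|^qd\pi\le C$. Projecting onto the ball of radius $K$, we find
\[
\int_0^TW_1(\mu^k_t,\mu_t)dt\le K\|\pi^k-\pi\|_{TV}+\int2K\wedge|U_k-U|\,d\pi+CK^{1-q}.
\]
The left side therefore tends to $0$, and (c) holds along a further subsequence.
\end{proof}

\begin{lemma}\label{closure}
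In the situation of Lemma \ref{compact}, suppose also that $(B_k,F_k)\to(B,F)$ $\pi$-a.e.\ and $G_k\to G$ $\pi_T$-a.e., where $B,F,G$ are Borel and possibly unbounded. Then the system
\[
dX=B\,dt+\sigma\,dW,\quad X_0=x,\qquad dY=-F\,dt+Z\,dW,\quad Y_T=G(X_T)
\]
has a strong solution with $(Y_t,Z_t)=(u,v)(t,X_t)$ a.e. The law of $X$ is the weak limit of the $\bP_k$-laws of $\hat X$, and
\begin{equation}\label{class}
\E\Big[\int_0^T|B|^2dt+\sup_t|X_t|^2+\sup_t|Y_t|^q+\Big(\int_0^T|Z|^2dt\Big)^{q/2}\Big]<\infty .
\end{equation}
\end{lemma}

\begin{proof}
By Skorokhod's theorem, we can realize the $\bP_k$-laws of $(\hat X,W^k)$ by pairs $(X^k,W^k)$ on one space, which converge uniformly a.s.\ to some $(X,W)$.

Suppose that $\phi_k\to\phi$ $\pi$-a.e. Egorov's theorem and setwise convergence give $\int1\wedge|\phi_k-\phi|\,d\pi^k\to0$. Hence, for every continuous $\psi$,
\[
\limsup_k\E\int_0^T1\wedge|\phi_k(t,X^k_t)-\phi(t,X_t)|dt\le2\int1\wedge|\phi-\psi|\,d\pi .
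\]
By Lusin's theorem, $\phi_k(t,X^k_t)\to\phi(t,X_t)$ in $dt\otimes\bP$-measure. The same argument with $\pi_T$ shows that $G_k(X_T^k)\to G(X_T)$ in probability. In view of the moment bounds, $B_k,F_k,u_k,v_k$ evaluated along $X^k$ converge in $L^p(dt\otimes\bP)$ for $1\le p<q$. Also,
\[
\xi_k:=G_k(X^k_T)+\int_0^TF_k(t,X^k_t)dt\ \longrightarrow\ \xi:=G(X_T)+\int_0^TF(t,X_t)dt\quad\text{in }L^p .
\]
Fatou's lemma gives $\E[\int_0^T(|B|^2+|F|^q)dt+|G|^q]<\infty$.

The limit $W$ is a Brownian motion in the filtration of $(X,W)$. Since $\sigma(t,X^k_t)\to\sigma(t,X_t)$ in $L^2(dt\otimes\bP)$, the stochastic integrals in the forward equations converge in probability. So $(X,W)$ solves the forward equation. By Proposition \ref{strong}, $X$ is adapted to the augmented filtration $(\cF^W_t)$ of $W$.

Define $Y$ and $Z$ by $Y_t+\int_0^tF=\E[\xi|\cF^W_t]=\E\xi+\int_0^tZ\,dW$. The backward equation and \eqref{class} hold, and it remains to identify $Y$ and $Z$. Let $s<t$, and let $\zeta$ be a bounded continuous function of the path on $[0,s]$. Then
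\begin{align*}
\E\Big[\zeta(W^k)\int_s^tv_k(t',X^k_{t'})dt'\Big]&=\E\big[\zeta(W^k)\,\xi_k(W^k_t-W^k_s)^\intercal\big],\\
\E\Big[\zeta(W^k)\int_s^tu_k(t',X^k_{t'})dt'\Big]&=\E\Big[\zeta(W^k)\int_s^t\Big(\xi_k-\int_0^{t'}F_k\Big)dt'\Big].
\end{align*}
The right sides tend to $\E[\zeta(W)\int_s^tZ]$ and $\E[\zeta(W)\int_s^tY]$. The processes $\zeta(W)\1_{(s,t]}$ generate the predictable $\sigma$-field up to null sets. Therefore $Z_t=v(t,X_t)$ and $Y_t=u(t,X_t)$ a.e.
\end{proof}

We return to $H$ populations. For $N\ge1$ define the damped coefficients
\[
(b^i_N,f^i_N)=\frac{N\,(h^i+b^i,\ f^i)}{N+|h^i+b^i|+|f^i|},\qquad g^i_N=\frac{Ng^i}{N+|g^i|}.
\]
They are bounded by $N$ and satisfy (A2). For a family of data $D=(D^i)_{i\in\cO}$, write $\mu_t=(\mu^i_t)_i$, $\pi_T=(\pi^i_T)_i$ and $\cN_q(D)=\sum_i\cN_q(D^i)$. Let $\Gamma_N(D)$ be the family whose $i$-th datum is
\[
\Big((b^i_N,f^i_N)\big(t,x,u^i(t,x),v^i(t,x),\mu_t\big),\ g^i_N(x,\pi_T)\Big).
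\]
We identify data that agree up to null sets of $\nu^i$ and $\nu^i_T$. A fixed point of $\Gamma_N$ is a Markovian weak solution of the damped system.

\begin{lemma}\label{fixed}
For every $N$, the map $\Gamma_N$ has a fixed point.
\end{lemma}

\begin{proof}
The families whose entries are bounded by $N$ form a closed convex subset $\mathcal D$ of $\prod_iL^2(\nu^i)\times L^2(\nu^i)\times L^2(\nu^i_T)$, and $\Gamma_N(\mathcal D)\subset\mathcal D$.

Given a sequence $(D_k)$ in $\mathcal D$, apply Lemma \ref{compact} to each population. Since $|B_k|\le N$, we have $\E_k[(d\Q/d\bP_k)^2]\le C_N$, and hence $\nu(A)^2\le C_N\pi^k(A)$ for Borel $A$. It follows that $\nu\ll\pi$. By (a)--(c) and (A2), a subsequence of $\Gamma_N(D_k)$ converges almost everywhere, and thus in $L^2$. So $\Gamma_N(\mathcal D)$ is relatively compact.

Suppose in addition that $D_k\to D$. The $L^2$ stability estimate for \eqref{linear} under $\Q$ shows that $(u_k,v_k)$ converges in $L^2(\nu)$ to the pair attached to $D$. Moreover, $\Ent(\bP|\bP_k)=\frac12\E_\bP\int_0^T|\tilde B-\tilde B_k|^2\to0$. The limits in Lemma \ref{compact} are then the objects attached to $D$, so $\Gamma_N(D)$ is the only limit point of $\Gamma_N(D_k)$. Thus $\Gamma_N$ is continuous, and Schauder's theorem applies.
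\end{proof}

The next result uses no growth condition.

\begin{proposition}\label{principle}
Let Assumption \ref{standing} hold. Suppose that there are $q\in(1,2]$, numbers $N_k\to\infty$ and fixed points $D_k$ of $\Gamma_{N_k}$ with $\sup_k\cN_q(D_k)<\infty$. Then \eqref{fbsde} has a Markovian strong solution, and each population satisfies \eqref{class} with $B=h^i+b^i$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{compact} to each population. By (A2), the undamped coefficients evaluated at $(t,x,u^i_k,v^i_k,\mu^k_t)$ converge $\pi^i$-a.e.\ to finite limits, so the damping factors tend to $1$. The fixed point identities hold $\pi^i$-a.e.\ because $\pi^i\ll\nu^i$. Therefore
\[
(B^i_k,F^i_k)\to(h^i+b^i,f^i)(t,x,u^i,v^i,\mu_t)\quad\pi^i\text{-a.e.}
\]
In the same way, $G^i_k\to g^i(\cdot,\pi_T)$ $\pi^i_T$-a.e. Lemma \ref{closure} gives processes $\Theta^i$ adapted to $W^i$, with $\cL^H(\Theta_t)=\mu_t$ for a.e.\ $t$ and $\cL^H(X_T)=\pi_T$. They solve \eqref{fbsde}.
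\end{proof}

\begin{lemma}\label{apriori}
Under Assumption \ref{size}, with $q=2$ in case (G), the energy $\cN_q(D)$ is bounded uniformly over $N$ and over the fixed points $D$ of $\Gamma_N$. In case (G), so is $\E_{\bP^i}\sup_t|\hat X^i_t|^p$ for every finite $p$.
\end{lemma}

\begin{proof}
For population $i$, expectations and the norms $\|\cdot\|_p$ are taken under $\bP^i$. Constants do not depend on $N$ or $D$. The quantities that we absorb are finite because $D$ is bounded. We write $|\phi|_t=(\int_0^t|\phi_s|^2ds)^{1/2}$.

\emph{Case (G).} Fix $p\ge2\vee2r$, and put
\[
R(t)=1+\sum_i\Big\|\sup_{s\le t}|\hat X^i_s|\Big\|_p,\qquad R=R(T).
\]
Apply It\^o's formula to $e^{\kappa t}|Y^i_t|^2$ with $\kappa$ large, and sum over $i$. Since $M_Y^2+M_Z^2\le H\sum_i\E(|Y^i_t|^2+|Z^i_t|^2)$, Young's inequality and \eqref{growth} give
\[
\sup_tM_Y(\mu_t)+|M_Z(\mu_\cdot)|_T\le CR^r .
\]
We have $|F^i|\le\varphi+C|Y^i|+C|Z^i|$ with $\varphi=C(\bar x^r+M_Y+M_Z)$. For such a generator and any finite $p'\ge2$, the estimate of \citet[Proposition 3.2]{BDHPS03} reads
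\[
\Big\|\sup_t|Y^i_t|\Big\|_{p'}+\big\||Z^i|_T\big\|_{p'}\le C\Big\||G^i|+\int_0^T\varphi\,dt\Big\|_{p'}.
\]
If $r>0$, we take $p'=p/r$ and obtain $\|\sup_t\bar y\|_{p/r}+\||\bar z|_T\|_{p/r}\le CR^r$. Now use $\rho(s)\le\eps s^{1/r}+C_\eps$, the bound $|\bar z^\gamma|_T\le C|\bar z|_T^\gamma$, which holds as $\gamma\le1$, and the condition $\gamma r<1$. For every $\eps>0$ they give
\begin{equation}\label{coupling}
\big\||\rho(\bar y)+\bar z^\gamma|_T\big\|_p\le\eps R+C_\eps .
\end{equation}
If $r=0$, then $\varphi$ is deterministic and bounded in $L^2(dt)$. The It\^o computation with conditional expectations gives $|Y^i|\le C$, and we also have $\||\bar z|_T\|_p\le C$. So \eqref{coupling} holds in this case too.

To treat $h$, fix a population and put $w(t)=\||\tilde B|_t\|_p$ and $V_t=|\sigma^\dagger h|_t^2$. The density process $L$ of $\bP$ with respect to $\Q$ satisfies
\[
\log L_t=\int_0^t\tilde B^\intercal dW+\tfrac12|\tilde B|_t^2,\qquad \E_\bP\,e^{\lambda V_t-\log L_t}=\E_\Q\,e^{\lambda V_t}\le C .
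\]
Thus $(\lambda V_t-\log L_t)^+$ has bounded moments of all orders. By the BDG inequality,
\[
\|V_t^{1/2}\|_p\le C+Cw(t)^{1/2}+(2\lambda)^{-1/2}w(t).
\]
We have $|\tilde B|\le|\sigma^\dagger h|+C|b|$ and $2\lambda>1$, so the terms in $w(t)$ can be absorbed. With \eqref{coupling} and Minkowski's inequality, this yields
\[
w(t)\le C\Big(1+\eps R+C_\eps+\Big(\int_0^tR(s)^2ds\Big)^{1/2}\Big).
\]
Since $R(t)\le C(1+\sum_iw^i(t))$, Gr\"onwall's lemma gives $R\le C(1+\eps R+C_\eps)$ with $C$ independent of $\eps$. A small $\eps$ gives $R\le C$. The estimates above then bound $\cN_2(D)$.

\emph{Case (C).} A damping factor $\chi\in[0,1]$ satisfies $\chi\ge\chi^q\ge\chi^2$. The damped coefficients therefore satisfy both inequalities of (C). As in the monotonicity method of \citet{HP95}, we apply It\^o's formula to $\langle\hat X,Y\rangle$:
\[
\E\langle\hat X_T,G\rangle+\E\int_0^T\big(\langle\hat X,F\rangle-\langle Y,B\rangle\big)dt=\langle x,Y_0\rangle+\E\int_0^T\tr(\sigma Z^\intercal)dt .
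\]
Put $\cN=\cN_q(D)$. By \eqref{moments}, the right side is at most $C(1+\cN)^{1/q}$. For every $\lambda>0$, the entropy inequality gives
\[
\E_\bP|\beta|_T^2\le\lambda^{-1}\big(\Ent(\bP|\Q)+\log\E_\Q\,e^{\lambda|\beta|_T^2}\big)\le C\lambda^{-1}\cN+C_\lambda .
\]
We sum over $i$ and use (C), \eqref{moments} and Jensen's inequality to get
\[
c\,\cN\le C\lambda^{-1}\cN+C_\lambda+C(1+\cN)^{\vartheta}+C(1+\cN)^{1/q}.
\]
For large $\lambda$ this bounds $\cN$.
\end{proof}

\begin{theorem}\label{main}
Under Assumptions \ref{standing} and \ref{size}, the mean-field FBSDE \eqref{fbsde} has a Markovian strong solution. Each population satisfies \eqref{class} with $B=h^i+b^i$. In case (G), this holds with $q=2$, and $\sup_t|X^i_t|$ has moments of all orders.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{fixed} and \ref{apriori} with Proposition \ref{principle}. The moment bounds of Lemma \ref{apriori} pass to the weak limit by lower semicontinuity.
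\end{proof}

Uniqueness cannot be added to the conclusion. An example of \citet{NX24} shows that it fails even for bounded Lipschitz coefficients.

\subsection{Sharpness of the Exponents}

For $r,\alpha,\gamma\ge0$, let $\mathcal C(r,\alpha,\gamma)$ be the class of all systems \eqref{fbsde}, of any dimensions and horizon, that have $h=0$ and satisfy Assumption \ref{standing} and \eqref{growth} with $\rho(s)=s^\alpha$ and some $C$.

\begin{corollary}\label{sharp}
If $\alpha r<1$, $\gamma r<1$ and $\gamma\le1$, then every system in $\mathcal C(r,\alpha,\gamma)$ has a strong solution. Otherwise, some system in $\mathcal C(r,\alpha,\gamma)$ has no solution in the sense of Definition \ref{def}.
\end{corollary}

The first assertion is contained in Theorem \ref{main}. The second follows from the three examples below. In all of them $H=T=1$, $X_0=0$, $\sigma=I$ and $f=0$, and superscripts denote coordinates.

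\begin{example}[$\alpha r\ge1$]
Let $m=n=d=1$, $b=|y|^{1/r}$ and $g=(1+M_X)^r$. For a solution with $M=\E|X_1|$ we have $Y\equiv(1+M)^r$. Then $M\ge\E X_1=1+M$, which is impossible. In particular, $o(s^{1/r})$ cannot be replaced by $O(s^{1/r})$ in (G).
\end{example}

\begin{example}[$\gamma r\ge1$]
Let $m=d=2$, $n=1$, $b=(0,K|z|^{1/r})$ and $g=(1+M_X)^r\sin x^1$. A solution with $M=\E|X_1|$ has $X^1=W^1$, and so $|Z_t|=(1+M)^re^{-(1-t)/2}|\cos W^1_t|$. Hence $M\ge\E X^2_1=Kc_r(1+M)$, where $c_r>0$ depends only on $r$. For $K=1/c_r$ there is no solution.
\end{example}

When $\gamma>1$, existence fails even for bounded $g$. The drift can then create an atom in the law of $X_T$, and this atom can meet a discontinuity of $g$.

\begin{example}[$\gamma>1$]
Let $m=n=d=2$. Choose $\eps\in(0,1)$ and $\kappa\in(0,1/2)$ with $\gamma(1-\eps)/2\ge1-\kappa$. Put $\ell(t)=L(1-t)^\kappa$, where $L\ge2$ is so large that the event
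\[
\Omega_0=\big\{|W^2_1|\le1,\ |W^2_1-W^2_t|\le\ell(t)\text{ for all }t\in[0,1]\big\}
\]
has probability $p_0>0$. Let $k=-2\ell'$ on $[1/2,1)$ and $k=0$ elsewhere. For $a\in\R$ consider
\[
d\xi^a_t=k(t)\Big[\frac{a-\xi^a_t}{\ell(t)}\Big]_1dt+dW^2_t,\qquad\xi^a_0=0 .
\]
This equation has a unique solution on $[0,1)$. The solution is nondecreasing in $a$, and it extends continuously to $t=1$ because $k$ is integrable.

We claim that $\xi^a_1=a$ on $\Omega_0$ for $a\in[0,1]$. The process $\eta_t=\xi^a_t-a+W^2_1-W^2_t$ is absolutely continuous, and $|\eta_{1/2}|\le2\le2\ell(1/2)$ on $\Omega_0$. If $t\in[1/2,1)$ and $|\eta_t|>2\ell(t)$, then $\xi^a_t-a$ has the sign of $\eta_t$ and modulus larger than $\ell(t)$. At such times $(|\eta|-2\ell)'=-k-2\ell'=0$. Hence $|\eta|\le2\ell$ on $[1/2,1]$, and $\eta_1=0$ as claimed.

It follows that $\Phi(a)=\bP(\xi^a_1\le0)$ satisfies $\Phi(a)\ge\Phi(0)$ for $a\le0$, and $\Phi(a)\le\Phi(0)-p_0$ for $a>0$. With $c=\Phi(0)-p_0/2$, the equation
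\begin{equation}\label{noroot}
a=\Phi(a)-c
\end{equation}
therefore has no root. Now define
\begin{gather*}
g^1=\sum_{j\ge0}2^{-\eps j}\sin(2^jx^1),\qquad g^2=\1_{\{x^2\le0\}}-c,\\
b^1=0,\qquad b^2=\big(k(t)\wedge KM_Z(\mu)^\gamma\big)\Big[\frac{a(\mu)-x^2}{\ell(t)}\Big]_1\quad(t<1),
\end{gather*}
where $a(\mu)$ is the mean of the second coordinate of $y$ under $\mu$, and $b^2=0$ at $t=1$. This system belongs to $\mathcal C(r,\alpha,\gamma)$ for all $r$ and $\alpha$.

Any solution has $X^1=W^1$, and so, for a.e.\ $t$,
\[
Z^{11}_t=\sum_{j\ge0}2^{(1-\eps)j}e^{-4^j(1-t)/2}\cos(2^jW^1_t).
\]
For $t\in[1/2,1)$, the density of $W^1_t$ is uniformly bounded below on $[0,2\pi]$. Thus $\E|Z^{11}_t|$ dominates a fixed multiple of each coefficient of this Fourier series. Choosing $j$ with $4^j\le(1-t)^{-1}<4^{j+1}$, we get $\E|Z_t|\ge c_1(1-t)^{-(1-\eps)/2}$ with an absolute constant $c_1>0$. For $K=2L\kappa c_1^{-\gamma}$, the minimum in $b^2$ is therefore $k(t)$. Since $Y^2$ is a martingale, $a=\E Y^2_t$ is constant, and $X^2=\xi^a$. The terminal condition now gives \eqref{noroot}, a contradiction.
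\end{example}

\section{Application to multi-population mean-field games}

\subsection{Model setup}

Let $A$ be a compact metric space of actions. Given a $W_1$-continuous flow $\pi_t\in\cP^H_1(\R^m)$, the representative of population $i$ controls
\begin{equation}\label{state}
dX^i_t=\big(h^i(t,X^i_t)+b^i(t,X^i_t,\pi_t,a_t)\big)dt+\sigma^i(t,X^i_t)dW^i_t,\qquad X^i_0=x^i,
\end{equation}
and maximizes
\[
J^i(a,\pi)=\E\Big[\int_0^Tf^i(t,X^i_t,\pi_t,a_t)dt+g^i(X^i_T,\pi_T)\Big].
\]
An \emph{admissible control} is a progressive $A$-valued process on any filtered space with a Brownian motion, together with a solution of \eqref{state} such that $\int_0^T|h^i(t,X^i_t)|^2dt<\infty$ a.s. A \emph{strong closed-loop equilibrium} consists of a flow $\pi$ and Borel feedbacks $a^i(t,x)$. We require that each feedback equation has a strong solution $X^i$, that $a^i(t,X^i_t)$ is admissible and optimal among all admissible controls, and that $\pi_t=\cL^H(X_t)$ for all $t$.

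\subsection{Existence of a strong equilibrium}

\begin{proposition}
Suppose that, for each $i\in\cO$:
\begin{itemize}
\item $\sigma^i$ satisfies (A1), and $h^i$ satisfies \eqref{novikov} for some $\lambda>1/2$;
\item $b^i,f^i,g^i$ are Borel and, for each $(t,x)$, continuous along sequences with $\pi_k\conv\pi$ and $a_k\to a$;
\item $|b^i|\le C\bar x$, $|b^i(t,x,\pi,a)-b^i(t,x,\pi,a')|\le C$ and $|f^i|+|g^i|\le C\bar x^r$ for some $C,r\ge0$;
\item for each $(t,x,\pi)$ and $z\in\R^{1\times d}$, the map $a\mapsto f^i+z(\sigma^i)^\dagger b^i$ has a unique maximizer $\hat a^i(t,x,\pi,z)$.
\end{itemize}
Then the game has a strong closed-loop equilibrium.
\end{proposition}

\begin{proof}
The function $\hat a^i$ is Borel by the measurable maximum theorem. It is sequentially continuous in $(\pi,z)$, because $A$ is compact and the maximizer is unique. Substituting it into $b^i$ and $f^i$ gives coefficients $\hat b^i,\hat f^i$ that satisfy (A2) and (G) with $\rho=0$ and $\gamma=0$. Take the solution given by Theorem \ref{main}, and set
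\[
\pi_t=\cL^H(X_t),\qquad a^i(t,x)=\hat a^i(t,x,\pi_t,v^i(t,x)).
\]
This feedback is admissible by \eqref{class}, and its reward is $Y^i_0$.

Drop the index $i$, and let $(a',X',W')$ be admissible under a measure $\bP'$. The process
\[
\theta_t=\sigma^\dagger(t,X'_t)\big(b(t,X'_t,\pi_t,a'_t)-b(t,X'_t,\pi_t,a(t,X'_t))\big)
\]
is bounded. So $W''=W'+\int\theta\,dt$ is a Brownian motion under an equivalent measure $\bP''$, and $d\bP'/d\bP''\in L^2(\bP'')$. Under $\bP''$, the pair $(X',W'')$ solves the feedback equation with an a.s.\ square integrable drift. By Proposition \ref{strong}, it has the law of $(X,W)$. With $Z'_t=v(t,X'_t)$, the backward equation then gives
\[
g(X'_T,\pi_T)+\int_0^Tf(a'_t)dt=Y_0+\int_0^T\big(f(a'_t)-\hat f+Z'_t\theta_t\big)dt+\int_0^TZ'dW' .
\]
The $dt$-integrand on the right is nonpositive by the definition of $\hat a$. The variables $\sup_t|X'_t|^r$ and $(\int_0^T|Z'|^2)^{1/2}$ lie in $L^2(\bP'')$, and hence in $L^1(\bP')$. Taking $\bP'$-expectations, we obtain $J(a',\pi)\le Y_0$.
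\end{proof}

\appendix
\section{Adaptedness of the Forward Process}\label{app}

This appendix proves the auxiliary result used in Lemma \ref{closure} and in Section 4.

\begin{proposition}\label{strong}
Let $\sigma$ satisfy (A1) and let $B$ be Borel. Let $(X,W)$ be a weak solution of
\[
dX_t=B(t,X_t)dt+\sigma(t,X_t)dW_t,\qquad X_0=x_0,
\]
with $\int_0^T|B(t,X_t)|^2dt<\infty$ a.s. Then $X$ is adapted to the augmented filtration of $W$, and all such solutions have the same joint law.
\end{proposition}

We compare two copies driven by almost equal noises, in the spirit of \citet{Ts97}, and measure their distance with the logarithmic functional of \citet{CDL08}. The separation is controlled by a Fisher information; a related link for Lyapunov exponents appears in \citet{BBP22}. The first lemma is a form of the entropy estimates of \citet{Fo86} and \citet[Chapter 7]{BKRS15}. We write $I(p)=4\int|\nabla\sqrt p|^2$, and take divergences of matrices row by row.

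\begin{lemma}\label{entropy}
Let $\xi$ be an It\^o process in $\R^l$ with drift $V_t$ and quadratic variation $\mathsf A(t,\xi_t)dt$. Suppose that $|\xi_t|\le R$ and $\E\int_0^T|V_t|^2dt\le R$. Suppose also that $\mathsf A$ is symmetric, bounded and $R$-Lipschitz in space, and that $\mathsf A\ge\kappa I$ with $\kappa\in(0,1]$. Then $\xi_t$ has a density $p_t$ for a.e.\ $t$, and for $s\in(0,T)$,
\begin{equation}\label{crude}
\int_s^TI(p_t)dt\le C\kappa^{-2}\big(1+\log^+(1/s)\big),
\end{equation}
where $C=C(l,R,T)$. If $I(p_s)<\infty$, then with $\zeta_t=\nabla\log p_t(\xi_t)$,
\begin{equation}\label{fine}
\frac12\E\int_s^T\langle\mathsf A\zeta_t,\zeta_t\rangle dt\le C+\frac l2\log I(p_s)+\E\int_s^T\big\langle V_t-\tfrac12\dv\mathsf A,\zeta_t\big\rangle dt .
\end{equation}
\end{lemma}

\begin{proof}
For $\eta\in(0,1]$, let $\phi_\eta$ be the centred Gaussian density with covariance $\eta^2I$, and put $p^\eta_t(x)=\E\phi_\eta(x-\xi_t)$. It\^o's formula gives $\partial_tp^\eta=\dv(\frac12\mathsf A\nabla p^\eta-j^\eta)$, where
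\[
j^\eta_t(x)=\E\Big[V_t\phi_\eta(x-\xi_t)-\tfrac12\big(\mathsf A(t,\xi_t)-\mathsf A(t,x)\big)\nabla\phi_\eta(x-\xi_t)\Big].
\]
By the Cauchy--Schwarz inequality, $c_\eta(t):=\int|j^\eta_t|^2/p^\eta_t\le2\E|V_t|^2+C$. Since $\xi$ is bounded, $p^\eta$ has Gaussian upper and lower bounds. This justifies the following computation for $\mathcal S(t)=\int p_t^\eta\log p_t^\eta$:
\begin{equation}\label{dS}
\mathcal S'=-\frac12\int\frac{\langle\mathsf A\nabla p^\eta,\nabla p^\eta\rangle}{p^\eta}+\int\frac{\langle j^\eta,\nabla p^\eta\rangle}{p^\eta}\le-\frac\kappa4I(p^\eta)+\frac{c_\eta}\kappa .
\end{equation}
The bound on second moments and the Euclidean logarithmic Sobolev inequality give $-C\le\mathcal S\le C+\frac l2\log I(p^\eta)$. Hence $\tilde{\mathcal S}(t)=\mathcal S(t)-\kappa^{-1}\int_0^tc_\eta$ satisfies
\[
\tilde{\mathcal S}'\le-\frac\kappa4I(p^\eta)\le-\frac\kappa Ce^{2\tilde{\mathcal S}/l}.
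\]
It follows that $\tilde{\mathcal S}(s)\le\frac l2\log(C/(\kappa s))$, while $\tilde{\mathcal S}(T)\ge-C/\kappa$. This proves \eqref{crude} for $p^\eta$. Fatou's lemma and weak compactness of $\sqrt{p^\eta_t}$ in $H^1$ give the densities $p_t$ and \eqref{crude}.

Fix $t$ with $I(p_t)+\E|V_t|^2<\infty$. By convexity $I(p^\eta_t)\le I(p_t)$, so $\nabla\sqrt{p^\eta_t}\to\nabla\sqrt{p_t}$ strongly in $L^2$. With $\bar V(\xi_t)=\E[V_t|\xi_t]$, we have the $L^1$ convergence
\[
j^\eta=\phi_\eta*(\bar Vp)-\tfrac12\big(\phi_\eta*\dv(\mathsf Ap)-\mathsf A\,\phi_\eta*\nabla p\big)\to\big(\bar V-\tfrac12\dv\mathsf A\big)p .
\]
The functions $j^\eta/\sqrt{p^\eta}$ are bounded in $L^2$, so they converge weakly on $\{p>0\}$ to $(\bar V-\frac12\dv\mathsf A)\sqrt p$. Outside this set, $\nabla\sqrt p=0$ a.e. Both integrals in \eqref{dS} therefore converge, and they are dominated by a multiple of $1+I(p_t)+\E|V_t|^2$. Integrating the identity in \eqref{dS} over $[s,T]$ and letting $\eta\to0$ gives \eqref{fine}.
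\end{proof}

For $\eps>0$ let $\Psi_\eps(\delta)=\frac12\log(1+|\delta|^2/\eps^2)$ and $K=\nabla\Psi_\eps$. Then
\begin{equation}\label{K}
|K(\delta)|\le(\eps^2+|\delta|^2)^{-1/2},\qquad|\nabla K(\delta)|\le C(\eps^2+|\delta|^2)^{-1}.
\end{equation}

\begin{lemma}\label{shift}
Let $\sigma:\R^m\to\R^{m\times d}$ be Lipschitz, with $\Lambda^{-1}I\le\sigma\sigma^\intercal\le\Lambda I$. Let $(\xi,\xi')$ have a density $p(x,x')$ with $I(p)<\infty$, and put
\[
\mathcal J=\E\big|\sigma(\xi)^\intercal\nabla_x\log p+\sigma(\xi')^\intercal\nabla_{x'}\log p\big|^2 .
\]
For Borel $B$ with $B(\xi),B(\xi')\in L^2$,
\[
\big|\E\langle K(\xi'-\xi),B(\xi')-B(\xi)\rangle\big|\le C\big(\|B(\xi)\|_2+\|B(\xi')\|_2\big)(1+\mathcal J)^{1/2}.
\]
The constant depends only on $m,d,\Lambda$ and the Lipschitz constant of $\sigma$.
\end{lemma}

\begin{proof}
Put $\psi(x,\delta)=\sqrt{p(x,x+\delta)}$ and $M(x,\delta)=(\sigma(x+\delta)-\sigma(x))\sigma^\dagger(x)$. The map $M$ is Lipschitz and $|M|\le C|\delta|$. With $x'=x+\delta$,
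\[
\Gamma:=\nabla_x\psi+M^\intercal\nabla_\delta\psi=\sigma^\dagger(x)^\intercal\big(\sigma(x)^\intercal\nabla_x\sqrt p+\sigma(x')^\intercal\nabla_{x'}\sqrt p\big),
\]
so $\|\Gamma\|_2^2\le C\mathcal J$. For $r_0>0$ and $s\in[0,1]$, define $\Phi_s(x,\delta)=(x+s\delta,\eta_s)$ by
\[
\dot\eta_s=M(x+s\delta,\eta_s)[\delta]_{r_0},\qquad\eta_0=\delta .
\]
By Gr\"onwall's lemma, $|\eta_s-\delta|\le C|\delta|(|\delta|\wedge r_0)$, and the local Lipschitz constant of $(x,\delta)\mapsto\eta_s-\delta$ is at most $C(|\delta|\wedge r_0)$. Fix $r_0$ small. Then $\Phi_s$ is a small Lipschitz perturbation of a shear, and hence a bi-Lipschitz bijection of $\R^{2m}$. Its Jacobian $J_s$ lies in $[1/2,2]$ and satisfies $|J_s-1|\le C|\delta|$, and $|\eta_s-\delta|\le|\delta|/2$. By \eqref{K}, it follows that $|K(\delta)-J_1K(\eta_1)|\le C$.

For smooth $\psi$ and $|\delta|\le r_0$, we have $\frac d{ds}\psi(\Phi_s)=\langle\delta,\Gamma(\Phi_s)\rangle$. We extend the resulting estimate by approximation in $H^1$, and use $\|\psi\|_2=1$ on the region $|\delta|>r_0$. For $\psi_1=\psi\circ\Phi_1$ this gives
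\[
\big\|(\psi_1-\psi)/|\delta|\big\|_2\le C(1+\mathcal J)^{1/2}.
\]
Now change variables by $\Phi_1$ in the term containing $B(\xi)$. The expectation in the statement becomes
\[
\iint\langle K(\delta),B(x+\delta)\rangle(\psi+\psi_1)(\psi-\psi_1)+\iint\langle K(\delta)-J_1K(\eta_1),B(x+\delta)\rangle\psi_1^2 .
\]
We have $\|B(x+\delta)\psi\|_2=\|B(\xi')\|_2$, $\|B(x+\delta)\psi_1\|_2\le\sqrt2\|B(\xi)\|_2$ and $|K(\delta)|\le1/|\delta|$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{strong}]
\emph{Step 1: two copies.} Let $\eps\in(0,1/2)$ with $2\eps^2<T$, and put $c=1-\eps^2$. Take a $3d$-dimensional Brownian motion $U=(U^0,U^1,U^2)$, and set
\[
W=\sqrt c\,U^0+\eps U^1,\qquad W'=\sqrt c\,U^0+\eps U^2 .
\]
Given $U$, draw $X$ and $X'$ independently from the conditional law of the solution given its noise, evaluated at $W$ and at $W'$. This conditional law is non-anticipating. So, as in the Yamada--Watanabe construction, $U$ is a Brownian motion in the joint filtration, and $(X,W)$ and $(X',W')$ are copies of the given solution. We will show that, for every $t$,
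\begin{equation}\label{goal}
\bP(|X'_t-X_t|>\sqrt\eps)\to0\qquad\text{as }\eps\to0 .
\end{equation}

\emph{Step 2: localization.} Let $\Omega_R$ be the event on which $\sup_t|X_t|$, $\int_0^T|B(t,X_t)|^2dt$ and the same quantities for $X'$ are at most $R$. Then $\bP(\Omega_R)\to1$ as $R\to\infty$, uniformly in $\eps$. Fix $R$ with $\bP(\Omega_R)\ge1/2$ for all $\eps$, and put $\tilde\bP=\bP(\cdot|\Omega_R)$. Constants below may depend on $R$, but not on $\eps$.

By Girsanov's theorem under finite entropy \citep{Le12}, $U=\tilde U+\int\theta\,dt$ for a $\tilde\bP$-Brownian motion $\tilde U$, with
\[
\tilde\E\int_0^T|\theta|^2dt\le2\Ent(\tilde\bP|\bP)\le2\log2 .
\]
Under $\tilde\bP$ we may replace $\sigma(t,x)$ by $\sigma(t,[x]_R)$, which is globally Lipschitz. The pair $(X,X')$ then has drift $(B(X),B(X'))+\Sigma\theta$ and volatility
\[
\Sigma(t,x,x')=\begin{pmatrix}\sqrt c\,\sigma(t,x)&\eps\sigma(t,x)&0\\ \sqrt c\,\sigma(t,x')&0&\eps\sigma(t,x')\end{pmatrix},\qquad\mathsf A:=\Sigma\Sigma^\intercal\ge\Lambda^{-1}\eps^2I .
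\]

\emph{Step 3: Fisher information.} Put $L_\eps=\log(1/\eps)$. Let $p_t$ be the $\tilde\bP$-density of $(X_t,X'_t)$, with marginals $p^1_t$ and $p^2_t$. By \eqref{crude} for the pair, there is $s\in[\eps^2,2\eps^2]$ with $I(p_s)\le C\eps^{-7}$. By \eqref{crude} for $X$ and $X'$ separately,
\[
\int_s^T\big(I(p^1_t)+I(p^2_t)\big)dt\le CL_\eps .
\]
A direct computation gives $\dv\mathsf A=(k(x),k(x'))+\Sigma\theta'$, with the bounded functions
\[
k=\dv(\sigma\sigma^\intercal)-c\,\sigma\dv\sigma^\intercal,\qquad\theta'=\big(\sqrt c\,(\dv\sigma^\intercal(x)+\dv\sigma^\intercal(x')),0,0\big).
\]
Put $\bar B=B-k/2$. In \eqref{fine} for the pair we then have
\[
V-\tfrac12\dv\mathsf A=(\bar B(X),\bar B(X'))+\Sigma(\theta-\theta'/2).
\]
Since $\bar B(X)$ depends on the first variable only,
\[
\tilde\E\langle\bar B(X_t),\nabla_x\log p_t\rangle=\int\langle\bar B,\nabla p^1_t\rangle dx\le\big(\tilde\E|\bar B(X_t)|^2\,I(p^1_t)\big)^{1/2},
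\]
and likewise for $X'$. The quantity $\mathcal I=\tilde\E\int_s^T|\Sigma^\intercal\nabla\log p_t|^2dt$ is finite by \eqref{crude}, and \eqref{fine} yields $\frac12\mathcal I\le CL_\eps+C\mathcal I^{1/2}$. Therefore $\mathcal I\le CL_\eps$.

\emph{Step 4: separation.} The difference $\Delta=X'-X$ satisfies
\[
d\Delta=(B(X')-B(X))dt+\Sigma'(d\tilde U+\theta\,dt),\qquad|\Sigma'|\le C(\eps+|\Delta|).
\]
By It\^o's formula and \eqref{K},
\[
\tilde\E\Psi_\eps(\Delta_t)\le C+\int_0^T\big|\tilde\E\langle K(\Delta),B(X')-B(X)\rangle\big| .
\]
The interval $[0,s]$ contributes at most $C\sqrt s/\eps\le C$. On $[s,T]$ we apply Lemma \ref{shift}, noting that $c\int_s^T\mathcal J\le\mathcal I$. We obtain $\tilde\E\Psi_\eps(\Delta_t)\le CL_\eps^{1/2}$. Since $\Psi_\eps(\delta)\ge L_\eps/2$ for $|\delta|>\sqrt\eps$,
\[
\bP(|\Delta_t|>\sqrt\eps)\le\bP(\Omega_R^c)+CL_\eps^{-1/2}.
\]
Letting $\eps\to0$ and then $R\to\infty$ proves \eqref{goal}.

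\emph{Step 5: conclusion.} Let $\phi$ be bounded and Lipschitz, and put $\Xi(W)=\E[\phi(X_t)|W]$. By construction,
\[
\E[\phi(X_t)\phi(X'_t)]=\E[\Xi(W)\Xi(W')].
\]
As $\eps\to0$, the left side tends to $\E\phi(X_t)^2$ by \eqref{goal}. The right side tends to $\E\,\Xi(W)^2$, because the Ornstein--Uhlenbeck semigroup is strongly continuous on $L^2$. Hence $\phi(X_t)=\Xi(W)$. The increments of $W$ after $t$ are independent of the past, so $\Xi(W)=\E[\phi(X_t)|\cF^W_t]$. Thus $X$ is adapted to $W$.

Finally, take two solutions as in the statement, and choose one of them by tossing an independent fair coin at time $0$. The result is again such a solution, and is therefore a functional of its noise. The two functionals must then agree almost surely, so the joint laws coincide.
\end{proof}

\end{document}
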